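# Gaussian Kernel Interpolation Can Fall to Chance on Clean Labels: The Limiting Test Error in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the test error of the minimum norm Gaussian kernel interpolant for arbitrary binary labels, clean or noisy. The dimension $d$ is fixed, the input law $\mu$ has a bounded, compactly supported density, and both labels occur. The bandwidth may be fixed, or any deterministic sequence much larger than $n^{-1/(2d)}$.

Let $u$ solve the complex Monge–Ampère equation for $\mu$. Let $\tau$ be the first level at which a component of a sublevel set of $u$ contains both classes. Where $u<\tau$, the interpolant converges to the label. Where $u>\tau$, it diverges and has the wrong sign half of the time. The test error therefore tends to $\frac12\mu(u>\tau)$, provided $\mu(u=\tau)=0$. In every dimension this gives noiseless, linearly separable problems with limiting error $1/2$. The condition on the bandwidth is sharp in order.

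The signs are controlled through the upper bound theorem for polytopes. The same argument shows that, when label noise is bounded away from zero, every interpolant in every linear model with $(1+o(1))n$ features classifies asymptotically no better than chance.

## 1 Introduction

How well does a classifier that fits its training labels exactly predict new ones? For the nearest neighbor rule, Cover and Hart [CH67] answered with a formula for the limiting error. Belkin, Ma and Mandal [BMM18] observed that interpolating kernel machines often predict well, and asked for a comparable theory. They proved that label noise forces the norm of a Gaussian kernel interpolant to grow nearly exponentially. They left its growth for deterministic labels open, and suggested that classical bounds may suffice in that case.

Later negative results also rely on noise. Inconsistency for the square loss in fixed dimension is proved in [RZ19, BBP22, HHLS23]. Catastrophic overfitting of the Gaussian kernel is derived in [Mal+22, MVS24] under a Gaussian universality ansatz. For noiseless data, the closest work we know is the potential theory of Platte and Driscoll [PD05], which describes Runge's phenomenon for Gaussians in one variable; see also [KO26]. None of these works determines the classification error.

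Our contributions are as follows.

- **The limiting test error.** Theorem 2 treats fixed dimension, inputs with a bounded density of compact support, and bandwidth $\sigma\gg n^{-1/(2d)}$. It gives the exponential size of the residual at a test point, the law of its sign, and the growth of the norm. This determines the limiting error, except on one level set of a potential. Theorem 3 shows that the bandwidth condition cannot be relaxed.

- **Chance level for all linear models near the threshold.** Theorem 1 treats any $(1+\varepsilon)n$ features and any inputs, with label noise at least $\rho$ everywhere. Every interpolant has error at least $\frac12-O(\rho^{-1}\sqrt{\varepsilon\log(1/\varepsilon)})$. The earlier distribution-free bounds concern the expected square loss [Hol21, GB22], which does not control classification [Mut+21].

**Overfitted and interpolated classifiers can differ.** In the experiments of [BMM18], zero classification loss and zero regression loss give similar test errors. Section 4.1 gives problems with a positive margin on which the support vector machine is consistent, while the interpolant with the same kernel is arbitrarily close to chance. Its norm grows at the same leading rate as for random labels.

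**Why a Monge–Ampère equation appears.** A Gaussian interpolant of $n$ points is extremely close to a polynomial with about $n$ coefficients. In one variable, a polynomial vanishing on the sample is governed by the logarithmic potential of $\mu$. The idea that the complex Monge–Ampère equation plays this role for independent points in several variables is due to Berman [Ber17, §6.1], who stated it as a conjecture. We prove the form we need from the volume asymptotics of [BB10].

**A remark on dimension.** Theorem 2 concerns $n\to\infty$ with $d$ fixed. It does not conflict with the high-dimensional experiments of [BMM18], and it says nothing about the Laplacian kernel.

## 2 Setup

The training pairs $(x_i,y_i)$ and a test pair $(x,y)$ are independent with law $P$, and labels are $\pm1$. We write $P(\cdot)$ for probability over the test pair with the sample fixed, and $\operatorname{err}(f)=P(yf(x)\le0)$. Outside Section 3 we assume:

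**(A)** The law $\mu$ of $x\in\mathbb R^d$ has a bounded density and compact support, and both labels have positive probability.

Constants $C$ may depend on $P$ and on fixed parameters, but not on $n$ or $\sigma$.

**Polynomials.** Fix a closed cube $Q$ containing $0$ and $\operatorname{supp}\mu$, and let $\|\cdot\|_Q$ be the supremum norm. The space $\Pi_D$ of polynomials of degree at most $D$ has dimension $N_D=\binom{D+d}{d}$. Set
$$k=(d!\,n)^{1/d},\qquad\text{so that}\qquad N_{\lfloor ak\rfloor}\sim a^dn .$$
A sequence is *negligible* if it is $O(e^{-Mk})$ for every $M$.

The coefficient norm of $p\in\Pi_D$, expanded about any point of $Q$, is within a factor $C^D$ of $\|p\|_Q$. For real $p\ne0$, the Remez inequality of [BG73] gives
$$\mu\big(|p|\le t^D\|p\|_Q\big)\le Ct.\tag{1}$$

**The kernel.** Let $K(x,z)=e^{-|x-z|^2/(2\sigma^2)}$, with RKHS $\mathcal H$. Let $f_n$ be the element of least norm with $f_n(x_i)=y_i$ for $i\le n$.

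With $G(z)=e^{-z\cdot z/(2\sigma^2)}$, the elements of $\mathcal H$ are $h=G\sum_\alpha c_\alpha z^\alpha$, where $\|h\|_{\mathcal H}^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}c_\alpha^2$. Hence
$$\|Gp\|_{\mathcal H}\le \big(C\max(1,\sigma\sqrt D)\big)^D\|p\|_Q\qquad(p\in\Pi_D).\tag{2}$$
Also $|h(z)|\le\|h\|_{\mathcal H}e^{|z|^2/\sigma^2}$ on $\mathbb C^d$. Apply Cauchy's estimate at radius $\sigma\sqrt j$ to the homogeneous part of degree $j$. On a fixed ball, for $\sigma^2D$ large, the degree $D$ Taylor polynomial $p$ of $h$ then satisfies
$$|h-p|+|\nabla h-\nabla p|\le\big(C/(\sigma\sqrt D)\big)^D\|h\|_{\mathcal H}.\tag{3}$$

Our condition on the bandwidth $\sigma=\sigma_n$ is:

**(B)** $\sigma_n\,n^{1/(2d)}\to\infty$.

Put $T=(\sigma\sqrt k)^k$. Under (B) we have $e^{O(k)}=T^{o(1)}$, and $|G|^{\pm1}=e^{o(k)}$ on bounded sets. For $D\sim ak$, the factors in (2) and (3) are $T^{a+o(1)}$ and $T^{-a+o(1)}$.

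**The potential and the merging level.** Let $dd^c=\frac i\pi\partial\bar\partial$. By [Vu18, Theorem 1.1], there is a continuous plurisubharmonic (psh) function $u$ on $\mathbb C^d$ with
$$(dd^cu)^d=\mu,\qquad u(z)=\log^+|z|+O(1).$$
It is unique up to a constant. For $d=1$ it is $\int\log|z-t|\,d\mu(t)$.

Call $A\subset\mathbb C^d$ *mixed* if $P(x\in A,\,y=1)$ and $P(x\in A,\,y=-1)$ are both positive. Define
$$\tau=\inf\{t:\text{ some connected component of }\{u<t\}\subset\mathbb C^d\text{ is mixed}\}.$$
This number is finite, and $u-\tau$ depends only on $P$.

## 3 Linear Models Near the Interpolation Threshold Perform at Chance

The following lemma combines the upper bound theorem with the sampling method of [CS89]. The use of that theorem for random points goes back to [WW01].

**Lemma 1.** *Let $(Z,\omega),(Z_1,\omega_1),\dots$ be i.i.d. in $\mathbb R^N\times[0,1]$. Let $\delta\le1/4$ and $N=n+m$ with $1\le m\le\delta N$. Consider the event that $Z_1,\dots,Z_n$ are linearly independent and some $w$ orthogonal to them satisfies*
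$$\mathbb E\big[\omega\,\mathbf 1\{\langle w,Z\rangle>0\}\big]>\tfrac12\mathbb E\omega+\delta .$$
*Its probability is at most $2^m\binom Nm e^{-\delta^2N/3}$.*

*Proof.* We may assume that $Z$ has a density. Indeed, add independent Gaussian noise of size $t$ to all vectors. On the event, the projection of $w$ orthogonal to the perturbed sample tends to $w$ as $t\to0$. By Fatou's lemma, the perturbed event holds for all small $t$. A second application of Fatou's lemma transfers the probability bound.

We may also assume $\omega=1$. If $s$ is a random sign with $\mathbb E[s\mid Z,\omega]=\omega$, then for $w\neq0$
$$\Pr(\langle w,sZ\rangle>0)=\tfrac12+\mathbb E[\omega\mathbf 1\{\langle w,Z\rangle>0\}]-\tfrac12\mathbb E\omega,$$
so we replace $Z$ by $sZ$.

Put $r=\lfloor\delta N\rfloor$ and $R=n+r$. Call an $n$-subset of $Z_1,\dots,Z_R$ a *face* if some linear functional vanishes on it and is positive on the other $r$ vectors. If $\beta$ is the probability to be bounded, the first $n$ vectors form a face with probability at least $\beta(\frac12+\delta)^r$.

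If a face exists, a small change of its functional is positive on all $R$ vectors. After positive rescaling, the vectors then lie in general position in an affine space of dimension $\nu=N-1$. Their convex hull is a simplicial polytope, and each of our faces lies in a facet.

By the upper bound theorem [McM70], a $\nu$-polytope with at most $R$ vertices has at most $2\binom{R-\lceil\nu/2\rceil}{r'}$ facets, where $r'=R-\nu=r-m+1$. Each facet contains at most $\binom Nm$ subsets of size $n$. Note that $r'\le r\le R/2$ and $R-\nu/2\le(1+\delta)R/2$. By exchangeability,
$$\beta\left(\tfrac12+\delta\right)^r\le2\binom Nm\frac{\binom{R-\lceil\nu/2\rceil}{r'}}{\binom Rr}\le2\binom Nm\left(\frac{1+\delta}2\right)^{r'}\le2^m\binom Nm\left(\frac{1+\delta}2\right)^{r}.$$
Finally, $\frac{1+\delta}{1+2\delta}\le e^{-2\delta/3}$ and $r\ge\delta N/2$. ∎

**Theorem 1.** *Let $\mathcal F$ be a fixed linear space of measurable functions on any input space, with $\dim\mathcal F\le(1+\varepsilon)n$ and $1/n\le\varepsilon\le1/2$. Suppose $0<\rho\le P(y=1\mid x)\le1-\rho$. With probability at least $1-2e^{-\rho\varepsilon n}$, every $f\in\mathcal F$ that interpolates the sample satisfies*
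$$\operatorname{err}(f)\ge\frac12-\frac C\rho\sqrt{\varepsilon\log(1/\varepsilon)},$$
*where $C$ is an absolute constant.*

*Proof.* Put $\delta=C\sqrt{\varepsilon\log(1/\varepsilon)}$. The claim is trivial unless $\delta\le1/4$. Let $N=\lfloor(1+\varepsilon)n\rfloor+1$ and $t=\lceil\varepsilon n\rceil$, and let the coordinates of $\varphi(x)\in\mathbb R^{N-1}$ span $\mathcal F$.

If the vectors $\varphi(x_i)$ have rank at most $n-t$, the labels on a basis determine at least $t$ other values of any interpolant. An interpolant then exists with conditional probability at most $(1-\rho)^t$.

Otherwise some $n-t$ of these vectors are independent. Apply Lemma 1 to every subsample of size $n-t$, with
$$Z=(-y\varphi(x),1),\qquad\omega=\rho\,P(-y\mid x)/P(y\mid x).$$
Here $m\le4\varepsilon n$. For large $C$, the total failure probability is at most $\binom nt2^m\binom Nm e^{-\delta^2N/3}\le e^{-\varepsilon n}$.

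An interpolant $f=\langle\theta,\varphi\rangle$ gives a vector $w=(\theta,1)$ orthogonal to the sample, with $\langle w,Z\rangle=1-yf(x)$. The weight $\omega$ exchanges the two labels, so
$$\rho\,P(yf(x)>-1)=\mathbb E[\omega\mathbf 1\{yf(x)<1\}]\le\rho/2+\delta.\qquad∎$$

## 4 Generalization Performance of Interpolating Gaussian Classifiers

With clean labels, the sign of the residual no longer determines the error. We also need its size.

**Theorem 2.** *Assume (A), and let $\sigma_n$ be a deterministic sequence satisfying (B). Then:*

*(a) $k^{-1}\log|f_n(x)-y|\to u(x)-\tau$ in probability, over the sample and the test pair.*

*(b) For each measurable set $A$ of pairs, almost surely $P(A,\,f_n(x)>y)$ and $P(A,\,f_n(x)<y)$ both tend to $P(A)/2$.*

*(c) With $o(1)$ terms that vanish in probability,*
$$\tfrac12\mu(u>\tau)-o(1)\le\operatorname{err}(f_n)\le\tfrac12\mu(u\ge\tau)+o(1).$$

*(d) Almost surely $\log\|f_n\|_{\mathcal H}\sim\log T$. For fixed $\sigma$, this is asymptotic to $\frac1{2d}(d!\,n)^{1/d}\log n$.*

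We use three propositions, proved in Appendices B–D. Fix a closed ball $B\subset\mathbb C^d$ containing $Q$ and $\{u\le\tau+1\}$.

**Proposition 1.** *For each $\varepsilon>0$ there is $C$ such that, almost surely for large $n$, the following holds. For every $i\le n$ and $S\subset\{1,\dots,n\}\setminus\{i\}$, some real polynomial $q$ has $q(x_i)=1$, $q(x_j)=0$ for $j\in S$, and*
$$\deg q\le(1+\varepsilon)(|S|/n)^{1/d}k+C\log n,\qquad\log\|q\|_Q\le C(|S|/n)^{1/(2d)}k .$$

In particular, for every $\varepsilon>0$ the sample has Lagrange polynomials $q_1,\dots,q_n$ of degree at most $(1+\varepsilon)k$ with $\|q_i\|_Q\le e^{Ck}$.

**Proposition 2.** *Almost surely, the following holds for all bandwidths satisfying (B), all reals $a_n$, and all nonzero $h_n\in\mathcal H$ with $h_n(x_i)=a_ny_i$ for $i\le n$.*

*(i) $\|h_n\|_{\mathcal H}\ge T^{1-o(1)}\|h_n\|_Q$.*

*(ii) Suppose $\|h_n\|_{\mathcal H}\le T^{1+o(1)}\|h_n\|_Q$, and put $c_n=\max_B(k^{-1}\log|\nabla h_n|-u)$. Then*
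$$k^{-1}\log|h_n(x)-a_ny|-u(x)-c_n$$
*is at most $o(1)$ uniformly on $\operatorname{supp}P$, and tends to zero in $P$-probability.*

**Proposition 3.** *Under the assumptions of Theorem 2, for each $\eta>0$ we have $|f_n(x)-y|\le e^{k(u(x)-\tau+\eta)}$ with probability tending to one.*

*Proof of Theorem 2.* The function $G\sum_iy_iq_i/G(x_i)$ interpolates the data. By (2), $\|f_n\|_{\mathcal H}\le T^{1+o(1)}$. Since $\|f_n\|_Q\ge1$, Proposition 2(i) gives (d), and Proposition 2(ii) applies to $f_n$.

For rational $\eta\in(0,1)$, some component of $\{u<\tau+\eta\}$ is mixed. Almost surely it contains two sample points with opposite labels. Join them by a fixed polygonal path inside this component. Integrating $\nabla f_n$ along the path gives
$$2\le\text{length}\cdot e^{k(\tau+\eta+c_n)}$$
for large $n$. Hence $\liminf c_n\ge-\tau$ almost surely. This is the lower bound in (a), and Proposition 3 is the upper bound.

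For (b), fix $\delta\in(0,1/4]$. Take $D=\lfloor(1+\varepsilon)k\rfloor$ and $N=N_D+1$, with $\varepsilon$ so small that the bound in Lemma 1 is summable in $n$. By (3), the degree $D$ Taylor polynomial $p$ of $f_n$ is negligibly close to $f_n$ on $Q$. So is the exact interpolant
$$\tilde p=p+\sum_i(y_i-p(x_i))q_i\in\Pi_D .$$
Apply Lemma 1 to $Z=\pm((x^\alpha)_{|\alpha|\le D},\,y)$ and $\omega=\mathbf 1_A$. The sample vectors are independent because the $q_i$ exist. Almost surely, for large $n$, both $P(A,\tilde p>y)$ and $P(A,\tilde p<y)$ are at most $P(A)/2+\delta$.

The lower bound above gives $|f_n-y|\ge e^{-Ck}$ outside a set of vanishing $P$-probability. Where this holds, $f_n-y$ and $\tilde p-y$ are nonzero and have the same sign. Letting $\delta\to0$ proves (b).

For (c), note that an error implies $y(f_n-y)<0$. By (b), errors in $\{u\ge\tau\}$ have probability at most $\frac12\mu(u\ge\tau)+o(1)$. On $\{u>\tau\}$ the residual diverges, so $y(f_n-y)<0$ also implies an error, outside a set of vanishing probability. On $\{u<\tau\}$ the residual tends to zero. ∎

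**Remark.** Only Proposition 3 uses exact minimality or a deterministic bandwidth. The bound $\liminf\operatorname{err}\ge\frac12\mu(u>\tau)$ holds almost surely for all interpolants of norm $T^{1+o(1)}$, and for all data-dependent bandwidths satisfying (B).

### 4.1 Examples with zero label noise

**Synthetic distribution 1: an explicit potential.** Let $\mu_0$ have density proportional to $(1-|x|^2)_+^{d/2}$. We claim that, for $a,b\in\mathbb R^d$,
$$u(a+ib)=\inf_{0<t<1}\Psi,\qquad\Psi=\frac{2t|a|^2}{1+t}+\frac{2t|b|^2}{1-t}-\frac12\log t .$$

In one variable, Mehler's formula for the Hermite polynomials reads
$$\sum_j\frac{t^j|H_j(a+ib)|^2}{2^jj!}=(1-t^2)^{-1/2}\exp\Big(\frac{2ta^2}{1+t}+\frac{2tb^2}{1-t}\Big).$$
Put $t=e^{\operatorname{Re}\zeta}$, replace $z=a+ib$ by $\lambda z$, take $\lambda^{-2}\log$, and let $\lambda\to\infty$. Summing over coordinates shows that $\Psi$ is psh in $(z,\zeta)$. Since it does not depend on $\operatorname{Im}\zeta$, Kiselman's minimum principle [Kis78] shows that $u_s=\inf_{t<s}\Psi$ is psh for $0<s<1$.

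We have $\Psi\ge\log^+|z|$, and the choice $t=s/(2+2|z|^2)$ gives $u_s\le\log^+|z|+C_s$. Thus $(dd^cu_s)^d$ has mass one. On the ellipsoid
$$\frac{4s|a|^2}{(1+s)^2}+\frac{4s|b|^2}{(1-s)^2}<1,$$
$\Psi$ decreases on $(0,s)$, so $u_s$ equals the quadratic $\Psi|_{t=s}$. Its Monge–Ampère density is $d!\,\big(4s/(\pi(1-s^2))\big)^d$, the reciprocal of the ellipsoid's volume. So $(dd^cu_s)^d$ is the uniform law on the ellipsoid.

As $s\uparrow1$, these laws tend to $\mu_0$ and $u_s$ decreases to $\inf_{t<1}\Psi$. The operator is continuous along locally bounded decreasing sequences [BT82], which proves the claim.

On the real unit ball $u(x)=|x|^2$, and all complex sublevel sets are star-shaped. Let $r$ be the infimum of the radii of mixed balls centered at $0$. Theorem 2 gives
$$\operatorname{err}(f_n)\to\tfrac12\,\mu_0(|x|>r).$$
For $y=\operatorname{sign}x^{(1)}$, the sign of the first coordinate, **the limit is $1/2$ in every dimension**. For $d=2$ and $y=\operatorname{sign}(x^{(1)}-a)$ with $|a|<1$, it is $\frac12(1-a^2)^2$.

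**Synthetic distribution 2: a positive margin.** Keep $y=\operatorname{sign}x^{(1)}$ and condition $\mu_0$ on $|x^{(1)}|>\gamma$. Denote the resulting objects by $\mu_\gamma,u_\gamma,\tau_\gamma$. We use facts (P1) and (P2) of Appendix A.

After adding constants, the $u_\gamma$ have subsequential limits $v$ as $\gamma\to0$. Passing to the limit in
$$\mathcal E(u_\gamma)-\int u_\gamma\,d\mu_\gamma\ge\mathcal E(u)-\int u\,d\mu_\gamma$$
shows that $v-u$ is constant. We may therefore assume $u_\gamma\to u$.

Fix $r\in(0,1)$. For small $\gamma$, Hartogs' lemma gives $u_\gamma<2r^2$ on the real ball of radius $r$, which is connected and mixed. Hence $\tau_\gamma\le2r^2$, and
$$\liminf_{\gamma\to0}\mu_\gamma(u_\gamma>\tau_\gamma)\ge\mu_0(|x|^2>2r^2).$$
Since $r$ is arbitrary, a small fixed margin makes $\liminf_n\operatorname{err}(f_n)$ as close to $1/2$ as desired.

For fixed $\sigma$, a multiple of $x^{(1)}G$ separates these classes with margin one. The hard-margin support vector machine thus has bounded norm, and its error tends to zero by the margin bound of [BM02].

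**Synthetic distribution 3: distant classes.** Let $x$ be uniform on $[-4,-3]\cup[3,4]$ and $y=\operatorname{sign}x$. Then $u\le\frac12\log8<\log3$ on the support, while $u\ge\log3$ on the imaginary axis. So $\tau\ge\log 3$, and the error tends to zero.

## 5 Narrow Kernels: The Bandwidth Condition Is Sharp

Write $(x_0,y_0)=(x,y)$. Let $\ell_0,\dots,\ell_n$ be the minimum norm functions with $\ell_i(x_j)=\delta_{ij}$ for $0\le i,j\le n$.

The interpolant of all $n+1$ pairs is the orthogonal sum $f_n+(y-f_n(x))\ell_0$, an identity also used in [LR23]. Interpolation is an orthogonal projection, so every $g\in\mathcal H$ satisfies
$$|f_n(x)-y|\,\|\ell_0\|_{\mathcal H}\le\|g\|_{\mathcal H}+\sum_{i=0}^n|y_i-g(x_i)|\,\|\ell_i\|_{\mathcal H}.\tag{4}$$

**Theorem 3.** *Assume (A), and suppose the supports of the two classes are a positive distance apart. There is $c>0$ such that $\operatorname{err}(f_n)\to0$ in probability for every deterministic sequence with $n^{-1/d+\varepsilon}\le\sigma_n\le c\,n^{-1/(2d)}$, where $\varepsilon>0$ is fixed.*

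*Proof.* Extend the labels to disjoint $\gamma$-neighborhoods of the classes, and by zero elsewhere. Convolve with the density of $N(0,\sigma^2I)$. The result $g$ has $\|g\|_{\mathcal H}\le C\sigma^{-d}\le Cn$ and $|g(x)-y|\le Ce^{-\gamma^2/(4\sigma^2)}$.

When $\sigma^2k\le1$, Proposition 1 and a translate of (2) give $\|\ell_i\|_{\mathcal H}\le\|K(x_i,\cdot)q_i\|_{\mathcal H}\le e^{Ck}$. For small $c$, the right side of (4) is therefore $O(n)$.

It remains to show that $h=\ell_0/\|\ell_0\|_{\mathcal H}$ has $h(x)=o(1/n)$ in probability. Put $r=n^{-1/d+\varepsilon/2}$ and fix $D>2/\varepsilon$. Derivatives of $h$ of order $D+1$ are $O(\sigma^{-D-1})$. So its degree $D$ Taylor polynomial about $x$ is $O((r/\sigma)^{D+1})=o(1/n)$ at every training point within distance $r$ of $x$.

Almost surely $x$ is a Lebesgue point of positive density. Since $nr^d\to\infty$, there are at least $N_D$ such training points with probability tending to one. After rescaling, the first $N_D$ converge in law to independent uniform points in the unit ball. These are almost surely unisolvent for $\Pi_D$, so the interpolation weights at the center are bounded in probability. The Taylor polynomial is thus $o(1/n)$ at $x$ as well. ∎

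On the second synthetic distribution, the error therefore passes from $0$ to nearly $1/2$ at bandwidths of order $n^{-1/(2d)}$. We do not determine the transition inside this window, or the error on $\{u=\tau\}$ when that set has positive mass.

## Appendix A: Tools

Let $\mathcal L$ be the class of psh functions $v\not\equiv-\infty$ on $\mathbb C^d$ with $v\le\log^+|z|+O(1)$, under $L^1_{\rm loc}$ convergence. By [Vu18], $u-\frac12\log(1+|z|^2)$ extends continuously to projective space $\mathbb P^d$. So for $v\in\mathcal L$, the difference $v-u$ extends upper semicontinuously. We use the following published facts.

**(P1)** A sequence in $\mathcal L$ whose maxima on a fixed ball stay bounded has a subsequence converging in $\mathcal L$. If $v_n\to v$, Hartogs' lemma gives
$$\limsup_n\max_A(v_n-u-\psi)\le\max_A(v-u-\psi)$$
for compact $A\subset\mathbb P^d$ and continuous $\psi$ [GZ05]. Also $\int_Qv_n\to\int_Qv$, a finite number [Vu18, Theorem 1.4]. Applying this to $\max(v_n,v)$ shows that $v_n\to v$ in $L^1(Q)$.

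These statements apply equally to $k^{-1}\log|p_n|$ when $\deg p_n\le(1+o(1))k$, by dividing by $\max(k,\deg p_n)$ instead of $k$.

**(P2)** The Monge–Ampère energy $\mathcal E:\mathcal L\to[-\infty,\infty)$ is nondecreasing and upper semicontinuous, and $\mathcal E(v+c)=\mathcal E(v)+c$. For each $\mu$ as in (A), the maximizers of $\mathcal E(v)-\int v\,d\mu$ are exactly the functions $u+c$ [BBGZ13].

**(P3)** For $\psi\in C(\mathbb P^d)$, let $v_\psi$ be the largest member of $\mathcal L$ below $u+\psi$. Let $\mathcal B_\psi$ be the unit ball of the norm $\|p\|_\psi=\sup|p|e^{-D(u+\psi)}$ on the complex space $\Pi_D$. By [BB10, Theorem A], as $D\to\infty$,
$$\frac1{2DN_D}\log\frac{\operatorname{vol}\mathcal B_\psi}{\operatorname{vol}\mathcal B_0}\to\mathcal E(v_\psi)-\mathcal E(u).$$

**(P4)** For $a\in Q$, the value $u(a)$ is the supremum of $D^{-1}\log|p(a)|$ over $D\ge1$ and $p\in\Pi_D$ with $|p|\le e^{Du}$ on $Q$ [Sic81].

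**(P5)** If $\phi$ is psh and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form on $\mathbb C^d$ with $\int|\alpha|^2e^{-\phi}<\infty$, then $\bar\partial w=\alpha$ has a solution with $\int|w|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\phi}$ [Hör90, Theorem 4.4.2].

From now on we normalize $\min u=1$ and $\mathcal E(u)=0$. The next lemma is a sample compression argument in the style of [LW86].

**Lemma 2.** *Fix a complex space $W$ of measurable functions of $(x,y)$ with dimension $m$, a positive function $b$, and a set $U$ of pairs. Except with probability $3^n\delta^t$, every $F\in W$ with $|F|\le b$ at $m+t$ or more sample points in $U$ satisfies $P(U,\,|F|\le mb)>\delta$.*

*Proof.* Let $\Phi(x,y)\in W^*$ be evaluation divided by $b$. For an index set $I$, let $A_I\subset U$ be the set where $\Phi=\sum_{i\in I}c_i\Phi(x_i,y_i)$ with all $|c_i|\le1$.

Given $F$, choose among the stated sample points a basis $I$ of their span with maximal volume. By Cramer's rule, $A_I$ contains all the others, of which there are at least $t$. Also $|F|\le mb$ on $A_I$.

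For fixed disjoint $I,J$ with $|J|\ge t$, the probability that $P(A_I)\le\delta$ and all points of $J$ lie in $A_I$ is at most $\delta^t$. There are at most $3^n$ such pairs. ∎

**Lemma 3.** *Suppose $\deg p_n\le(1+o(1))k$ and $k^{-1}\log|\partial_jp_n|\to v\in\mathcal L$. For any reals $a_n$ and $\gamma>0$, we have $\mu(|p_n-a_n|\le e^{k(v-\gamma)})\to0$.*

*Proof.* Write $|p_n-a_n|=e^{k(m_n+v_n)}$, where $v_n$ has maximum zero on the unit ball. Every subsequence has a further one along which $m_n\to m\in[-\infty,\infty]$ and $v_n\to v'$, in $\mathcal L$ and in $L^1(\mu)$.

Cauchy's estimate and Hartogs' lemma give $v\le m+\max_{\overline B(z,2r)}v'$ on $B(z,r)$. Letting $r\to0$ gives $v\le m+v'$, which implies the claim. ∎

## Appendix B: Proof of Proposition 1

Fix $\theta\in(0,1)$. We first construct a polynomial that vanishes on a fraction $1-\theta$ of $S$.

Let $m=|S|\ge1$, $L=\log(en/m)$ and $D=\lceil(d!\,m)^{1/d}\rceil$, so that $N_D-1\ge m$. Form the matrix $A$ with rows $((x_j-x_i)^\alpha)_{1\le|\alpha|\le D}$ for $j\in S$. The product $V$ of its $m$ singular values equals the product of the distances from each row to the span of the earlier rows.

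Each distance is at least $|p(x_j)|$, where $p$ has a unit coefficient vector determined by $x_i$ and the earlier rows. By (1), the conditional mean of $|p(x_j)|^{-1/(2D)}$ is at most $C$. Thus $\mathbb EV^{-1/(2D)}\le C^m$. For a suitable $C'$, Markov's inequality gives
$$\Pr(V<e^{-C'DmL})\le e^{-5mL}.$$
There are at most $ne^{mL}$ choices of $(i,S)$ for each $m$, and $mL\ge\log(en)$. By Borel–Cantelli, almost surely for large $n$, $V\ge e^{-C'DmL}$ for all choices.

All singular values are at most $C^D$. For $r=\lceil(1-\theta)m\rceil$, the $r$-th largest is therefore at least $e^{-CDL/\theta}$.

Let $U$ be the $m\times r$ matrix of the leading left singular vectors, and choose $r$ rows $I$ maximizing $|\det U_I|$. The entries of $UU_I^{-1}$ are at most one in modulus, so $\|U_I^{-1}\|\le m$. Hence we can solve $Aw=1$ on the rows $I$ with $|w|\le m^{3/2}e^{CDL/\theta}$.

Regard $w$ as a polynomial. Then $1-w$ equals one at $x_i$ and vanishes at the points of $I$, and
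$$\log\|1-w\|_Q\le C_\theta DL\le C_\theta'\,k(m/n)^{1/(2d)}.$$
Repeat on the remaining points and multiply the polynomials. After $l$ steps at most $\theta^l|S|$ points remain. Summing the geometric series for the degrees and the logarithmic norms proves the proposition, once $(1-\theta^{1/d})^{-1}\le1+\varepsilon$. ∎

## Appendix C: Proof of Proposition 2

The main step shows that the derivatives of a nearly interpolating polynomial have only one possible profile.

**Lemma 4.** *Almost surely, the following holds along every subsequence. Suppose that $\deg p_n\le(1+o(1))k$, that $\max_i|p_n(x_i)-a_ny_i|$ is negligible, and that $k^{-1}\log|\partial_jp_n|\to v\in\mathcal L$. Then $v-u$ is constant.*

*Proof.* **Step 1: a region with too few degrees of freedom.** Fix $\gamma\in(0,1/8]$ and $\psi\in C(\mathbb P^d)$ with
$$|\psi|\le1,\qquad\mathcal E(v_\psi)\le\int\psi\,d\mu-7\gamma.\tag{5}$$
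Choose $\varepsilon>0$ with $(1+\varepsilon)^d<1+\gamma/4$ and $\varepsilon(2+\max_Qu)\le\gamma/2$. Put $D=\lfloor(1+\varepsilon)k\rfloor$ and $N=N_D$.

By John's theorem there is a Hermitian norm with $\|\cdot\|_\psi\le|\cdot|_\psi\le N\|\cdot\|_\psi$, and likewise for the weight $0$. Choose a basis $e_1,\dots,e_N$ that is orthonormal for $|\cdot|_\psi$ and orthogonal for $|\cdot|_0$, and write $|e_l|_0=e^{D\lambda_l}$. Then $|\lambda_l|\le1+o(1)$. By (P3), the mean of the $\lambda_l$ tends to $\mathcal E(v_\psi)$. Hence
$$\int_{-1}^1\Big(\mu(\psi>s+4\gamma)-\frac{\#\{l:\lambda_l>s\}}N\Big)ds\ge3\gamma-o(1).$$
For large $n$, there is thus a deterministic $s\in[-1,1]$ such that $U=\{x\in Q:\psi>s+4\gamma\}$ and $W_0=\operatorname{span}\{e_l:\lambda_l>s\}$ satisfy
$$\dim W_0\le N(\mu(U)-\gamma).$$

**Step 2: small residuals on a set of positive mass.** Split $Q$ into finitely many cubes of side at most one, on each of which $u$ varies by at most $\gamma$. Let $Jq(x)$ be the integral of $q$ in direction $j$, from the lower face of the cube containing $x$ up to $x$.

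Let $W$ be spanned by $JW_0$, the function $y$, and the functions that on each cube are polynomials of degree at most $D$ in the other $d-1$ variables. For large $n$,
$$\dim W\le\dim W_0+O(D^{d-1})\le n(\mu(U)-\gamma/2).$$
By Hoeffding's inequality, almost surely for large $n$, $U$ contains at least $n(\mu(U)-\gamma/4)$ sample points. Apply Lemma 2 with
$$t=\gamma n/4,\qquad\delta=6^{-4/\gamma},\qquad b=e^{k(u+s+2\gamma)}\ge1.$$
Its failure probability is $2^{-n}$.

Now let $p\in\Pi_D$ satisfy $\|\partial_jp\|_\psi\le1$ and $\max_i|p(x_i)-ay_i|\le\frac12$. Expanding in the basis gives $\partial_jp=q+q'$, with $q\in W_0$ and $|q'|\le Ne^{D(u+s)}$. For large $n$, $|Jq'|\le b/2$. The function $F=p-ay-Jq'$ lies in $W$ and has $|F|\le b$ on the sample. Since $s<\psi-4\gamma$ on $U$, we obtain
$$P\big(\psi>-1+4\gamma,\ \ |p-ay|\le2n\,e^{k(u+\psi-2\gamma)}\big)>\delta.\tag{6}$$
Almost surely, this holds for all large $n$ and all such $p,a$. We intersect these events over $j$, rational $\gamma$, and $\psi$ in a countable dense set, subject to (5). Note that $\delta$ depends only on $\gamma$.

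**Step 3: the contradiction.** Suppose $v-u$ is not constant. Multiplying $p_n$ and $a_n$ by $e^{-ck}$, we may assume $\sup(v-u)=0$. Then $w=\max(v,u-1)$ also differs from $u$ by a nonconstant function. By (P2),
$$\mathcal E(w)\le\int(w-u)\,d\mu-8\gamma$$
for some rational $\gamma\in(0,1/8]$.

Take continuous functions $\psi_l\le0$ decreasing to $w-u$. Then $v_{\psi_l}\downarrow w$, so $\mathcal E(v_{\psi_l})\to\mathcal E(w)$. A function $\psi$ from the dense set, slightly above $\psi_l$ with $l$ large, satisfies
$$w-u<\psi<1,\qquad\mathcal E(v_\psi)\le\mathcal E(w)+\gamma,\qquad\mu(\psi>w-u+\gamma)\le\delta/2.$$
Thus (5) holds. By Hartogs' lemma and $u+\psi\ge0$, we have $\|\partial_jp_n\|_\psi\le1$ for large $n$, so (6) applies.

Wherever $-1+4\gamma<\psi\le w-u+\gamma$, we have $w=v$. Therefore
$$P\big(|p_n-a_ny|\le2n\,e^{k(v-\gamma)}\big)>\delta/2$$
for large $n$. This contradicts Lemma 3, applied to $\pm a_n$. ∎

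*Proof of Proposition 2.* Normalize $\|h_n\|_Q=1$. Once both labels have appeared, $h_n$ has a zero in $Q$, so its oscillation on $Q$ is at least one.

(i) Take $D=\lfloor(1-\varepsilon)k\rfloor$ with $\varepsilon\in(0,1)$ rational. By (3), the Taylor polynomial $p$ is within $\theta=T^{-1+\varepsilon+o(1)}\|h_n\|_{\mathcal H}$ of $h_n$ on $Q$. It suffices to prove $\theta\ge e^{-Ck}$, so assume $\theta\le1/4$. Then $\|p\pm a_n\|_Q\ge1/4$.

Apply Lemma 2 to $W=\Pi_D+\mathbb Cy$, with $b=1$ and $t$ a fixed multiple of $n$. Almost surely for large $n$, it gives $P(|p-a_ny|\le n\theta)>\delta(\varepsilon)$. By (1), this probability is at most $C(4n\theta)^{1/D}$. The claim follows.

(ii) Almost surely, every point of $\operatorname{supp}P$ is within $o(1)$ of a sample point with the same label, uniformly. Integrating $|\nabla h_n|\le e^{k(u+c_n)}$ along the segment between them gives the upper bound.

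For the lower bound, use (3) with $D/k\downarrow1$ slowly. This gives polynomials $p_n$ of degree at most $(1+o(1))k$ that approximate $h_n$ and $\nabla h_n$ negligibly well on $B$. The $c_n$ are bounded above because $\|p_n\|_Q\le2$. They are bounded below because $|\nabla h_n|\ge1/\operatorname{diam}Q$ somewhere on $Q$.

Every subsequence therefore has a further one along which $c_n\to c$ and, for a fixed $j$,
$$\max_B\big(k^{-1}\log|\partial_jp_n|-u\big)\to c,\qquad k^{-1}\log|\partial_jp_n|\to v\in\mathcal L.$$
Lemma 4 gives $v=u+c'$, and Hartogs' lemma gives $c'\ge c$. Lemma 3 now gives the lower bound.

The almost sure events used here do not involve $\sigma$. ∎

## Appendix D: Proof of Proposition 3

We use inequality (4). Set $M_i=e^{ku(x_i)}\|\ell_i\|_{\mathcal H}$. Random $o(\cdot)$ terms in this appendix are in probability. Proposition 2(i) with $a_n=0$ gives
$$\|\ell_0\|_{\mathcal H}\ge T^{1-o(1)}.\tag{7}$$

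**Step 1: typical $M_i$ are comparable.** Let $R(z)$ be the supremum of $|h(z)|$ over unit vectors $h\in\mathcal H$ vanishing at $x_1,\dots,x_{n-1}$. Let $\Lambda=\sup_{\operatorname{supp}\mu}Re^{-ku}$.

Some nonzero $p\in\Pi_{\lceil k\rceil}$ vanishes at these points. Testing with $Gp$ and using (1) and (2) gives $\Lambda\ge T^{-1-o(1)}$. So Proposition 2(ii), with sample size $n-1$ and $a_n=0$, applies to an $h$ that attains $\Lambda$ within a factor of two. Its two conclusions together show that $k^{-1}\log(Re^{-ku}/\Lambda)\to0$ in $\mu$-measure.

The numbers $\|\ell_i\|_{\mathcal H}^2$ are the diagonal entries of the inverse kernel matrix, and $R^2$ is a Schur complement. Cramer's rule gives $\|\ell_n\|_{\mathcal H}/\|\ell_0\|_{\mathcal H}=R(x_0)/R(x_n)$. Since $x_0$ and $x_n$ are independent of $R$, we get $M_n/M_0=e^{o(k)}$.

**Step 2: no $M_i$ is exceptionally large.** Fix $\eta>0$ and let $S=\{j:M_j>e^{\eta k}M_0\}$. By Step 1 and exchangeability, $|S|=o(n)$.

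Let $i\in S$. Proposition 1 gives a polynomial $q$ with $q(x_i)=1$ that vanishes at the other points of $S$, with $\deg q=o(k)$ and $\|q\|_Q=e^{o(k)}$.

For some $\varepsilon=\varepsilon(\eta)>0$, there is also a real polynomial $\pi$ of degree at most $(1-\varepsilon)k$ with
$$\pi(x_i)=1,\qquad|\pi|\le e^{k(u-u(x_i)+\eta)}\quad\text{on }Q.$$
Indeed, by compactness finitely many polynomials $p$ attain the supremum in (P4) to within $\eta/2$ throughout $Q$. Take the real part of the largest power of the appropriate $p/p(x_i)$ allowed by the degree bound, with $\varepsilon\max_Qu<\eta/4$.

By (2), $g=Gq\pi/G(x_i)$ has norm at most $T^{1-\varepsilon+o(1)}$. Its interpolant is $\ell_i+\sum_{j\notin S}g(x_j)\ell_j$, whose norm is no larger. The triangle inequality gives
$$M_i\le T^{1-\varepsilon+o(1)}+(n+1)e^{k(2\eta+o(1))}M_0,$$
uniformly in $i\in S$. By (7), and since $\eta$ is arbitrary,
$$\max_iM_i\le e^{o(k)}M_0.\tag{8}$$

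**Step 3: approximating the labels.** We show that for each $\eta>0$ there are $\varepsilon>0$ and, for large $n$, a function $g\in\mathcal H$ with
$$\|g\|_{\mathcal H}\le T^{1-\varepsilon+o(1)},\qquad|g(x)-y|\le e^{k(u(x)-\tau+\eta)}\quad P\text{-a.s.}\tag{9}$$
The argument follows the standard $\bar\partial$ proof of the Bernstein–Walsh theorem.

Put $t=\tau-\eta/4$ and $O=\{u<t+\eta/8\}$. No component of $O$ is mixed. So there is a locally constant $Y:O\to\{\pm1\}$ with $Y(x)=y$ almost surely on $\{x\in O\}$. Choose $\chi\in C_c^\infty(O)$ equal to one near $\{u\le t\}$, and let $D=\lfloor(1-\varepsilon)k\rfloor$.

The form $\bar\partial(\chi Y/G)$ has size $e^{o(k)}$ and is supported in $\{u>t\}$. By (P5), it equals $\bar\partial w$ for some $w$ with
$$\int|w|^2e^{-2Du}(1+|z|^2)^{-2}\le e^{-2Dt+o(k)}.$$
Then $p=\chi Y/G-w$ is entire and $\int|p|^2(1+|z|^2)^{-D-2}<\infty$, so $p\in\Pi_D$.

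Choose a radius such that $u$ varies by at most $\eta/4$ on each complex ball of that radius centered in $Q$. If the ball about $x$ lies in $\{u\le t\}$, then $w$ is holomorphic there, and we apply the mean value inequality to $w$. Otherwise $u(x)-t+\eta/4\ge0$, and we apply it to $p$. In both cases, almost surely,
$$|G(x)p(x)-y|\le e^{D(u(x)-t+\eta/4)+o(k)}.$$
The mean value inequality also gives $\|p\|_Q\le e^{Ck}$. Replace the coefficients of $p$ by their real parts. For small $\varepsilon$, the function $g=Gp$ satisfies (9), by (2).

**Step 4: conclusion.** Insert (7), (8) and (9) into (4):
$$|f_n(x)-y|\le T^{-\varepsilon+o(1)}+(n+1)\,e^{k(u(x)-\tau+\eta+o(1))}.$$
The first term is negligible and $\eta$ is arbitrary. ∎
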